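# Average-Reward TD Learning with Infinitely Many Features: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Haque and Maguluri [1] analyzed average-reward TD(λ) on countably infinite state spaces with finitely many features, which leaves an approximation error. We ask when this error can be removed by using a complete, and hence infinite, family of features.

The answer is a property of the Markov chain alone. TD(λ) converges for every complete family if and only if the chain satisfies the sector condition. On every other chain in our setting, and for every non-constant value function, a generic complete family of bounded features makes all estimated value differences almost surely unbounded. Thus on-policy linear TD can diverge, even on a geometrically ergodic chain with bounded rewards. We obtain three further results: (i) Step-size-weighted averages always converge. (ii) With $d$ features, the worst-case overshoot of the mean dynamics is bounded under the sector condition and of exact order $\log d$ otherwise. (iii) The spectral gap assumed in [1] is necessary and sufficient for convergence in the error metric used there.

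## 1 Introduction

Temporal difference (TD) learning is the usual method of policy evaluation in reinforcement learning. Its basic guarantee is convergence when the data are on-policy and the approximation is linear [2, 3]. The classical counterexamples give up one of these two properties [2, 13].

Motivated by queues and inventories, Haque and Maguluri [1] proved finite-time bounds for average-reward TD(λ) on countably infinite state spaces. Two constants govern their results. The drift constant $\Delta$ sets the rate, and it is positive only because there are finitely many features. The mixing factor $\nu_\lambda$, which they assume to be positive, controls the approximation error. The obvious way to eliminate that error is to use a complete family of features, such as that of a universal kernel. Then $\Delta=0$, and in general there is no fixed point in parameter space. *On which chains does TD still learn the value function?*

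We contribute the following.

**An Exact Criterion for Convergence:** The sector condition says that the antisymmetric part of the Dirichlet form is dominated by its symmetric part. It decides the question.

**Informal Theorem.** *If the chain satisfies the sector condition, TD(λ) learns the value function, up to a constant, from every complete family of features. If it does not, TD(λ) diverges for a generic complete family. Suitably averaged iterates converge in both cases.*

To our knowledge, this is the first divergence result for value differences in on-policy linear TD with bounded features and Robbins–Monro step sizes.

**Sharp Dependence on the Number of Features:** We determine the worst-case overshoot with $d$ features on each individual chain. Its order in $d$ is either $1$ or $\log d$.

**Methodological Contribution:** We write the error of the mean dynamics as the step response of a bounded analytic function. TD iterates therefore behave like partial sums of a Fourier series, and their averages like Fejér means. For the converse, we show that every non-sectorial chain contains almost undamped oscillators, and we couple them through the features so that they realize a variant of Fejér's example.

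**Queues and Inventories:** For a standard class of such models, the criterion reduces to an explicit condition on the stationary distribution.

## 2 Related Work

**Average-Reward TD Learning:** Convergence with finitely many features was proved in [3], with finite-time bounds in [4, 5, 6]. The closest work is [1], which allows infinite state spaces and observes that the drift constant can vanish without a finite-dimensional restriction. Spectral gaps of non-reversible chains are studied in connection with TD in [7].

**Infinitely Many Features:** Berthier, Kobeissi and Bach [8] prove convergence of regularized kernel TD(0) in the discounted setting. Discounting makes the relevant bilinear form coercive, and hence sectorial, so the obstruction found here does not arise.

**Dirichlet Forms and Reversibility:** Ollivier [9] showed that TD is a gradient method on reversible chains. The Dirichlet seminorm gives bounds for averaged iterates [10, 11], and our averaging bound is an energy estimate in that spirit and in that of [12]. Brandfonbrener and Bruna [14] use non-reversibility to construct divergent *nonlinear* approximators. The sector condition comes from the central limit theory of Markov processes [15]. Geometric ergodicity is known not to imply a spectral gap [16].

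**Classical Tools:** We use Fejér's polynomials and the Baire category argument for divergent Fourier series [17], Schur's algorithm [18], Foster's reactance theorem [19], and contour integrals for sectorial operators [20]. The variation bound behind our $\log d$ estimate follows the approach to the Kreiss matrix theorem in [21].

## 3 Problem Setting and Main Result

Fix a policy $\pi$ in a Markov decision process with countably infinite state space $\mathcal S$. It induces a chain $\{S_k\}$ with kernel $P$, and rewards $R_k=\mathcal R(S_k,A_k)$ with conditional mean $\mathcal R_\pi(S_k)$.

**Assumption 3.1.** The chain is irreducible and aperiodic with stationary distribution $\mu$. For some $a\in(0,1)$,
$$\beta_n:=\sum_s\mu(s)\,\|P^n(s,\cdot)-\mu\|_{TV}=O(n^{-a}).$$

*Remark.* This holds whenever return times have a finite second moment, because two independent stationary copies then meet in finite mean time [22]. In particular, it holds for geometrically ergodic chains.

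Write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. Let $p(f)=\min_{c\in\mathbb R}\|f-c\|_\mu$, which is the error metric of [1], and let $\bar r=\mathbb E_\mu[R_0]$.

**Assumption 3.2.** We have $\mathbb E_\mu[R_0^2]<\infty$, and the Poisson equation $(I-P)V^*=\mathcal R_\pi-\bar r$ has a non-constant solution $V^*\in L^2(\mu)$.

**Assumption 3.3.** The features $\psi=(\psi_1,\psi_2,\dots):\mathcal S\to\ell^2$ satisfy $\mathbb E_\mu\|\psi(S_0)\|_2^4<\infty$.

Define the bounded operator $\Psi:\ell^2\to L^2(\mu)$ by $\Psi\theta=\sum_j\theta_j\psi_j$, and let $d\le\infty$ be the number of nonzero features. The family is *complete* if the features and the constants span a dense subspace of $L^2(\mu)$.

**Assumption 3.4.** The step sizes are $\alpha_k=\alpha/(k+K)$, with $\alpha>0$ and $K\ge1$.

These assumptions are in force throughout. Fix $\lambda\in[0,1)$ and $c_\alpha>0$. Starting from $z_{-1}=0$ and arbitrary $S_0,\theta_0,\bar r_0$, the algorithm is
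$$
\begin{aligned}
\delta_k&=R_k-\bar r_k+\langle\psi(S_{k+1})-\psi(S_k),\theta_k\rangle, & z_k&=\lambda z_{k-1}+\psi(S_k),\\
\theta_{k+1}&=\theta_k+\alpha_k\delta_kz_k, & \bar r_{k+1}&=\bar r_k+c_\alpha\alpha_k(R_k-\bar r_k).
\end{aligned}
$$
We set
$$V_k=\Psi\theta_k,\qquad t_k=\sum_{j<k}\alpha_j,\qquad \bar V_k=\frac1{t_k}\sum_{j<k}\alpha_jV_j .$$

*Remark.* The algorithm in [1] has two projections. The projection of the trace changes $V_k$ only by a constant. The projection onto a ball containing the fixed point is unavailable here, since no fixed point need exist.

Let $P^{(\lambda)}=(1-\lambda)\sum_{m\ge0}\lambda^mP^{m+1}$ and $B=I-P^{(\lambda)}=(I-P)(I-\lambda P)^{-1}$. The Dirichlet form and seminorm are
$$\mathcal E(f,g)=\langle f,Bg\rangle_\mu,\qquad \|f\|_{\mathcal E}^2=\mathcal E(f,f)=\frac12\sum_{s,s'}\mu(s)P^{(\lambda)}(s,s')\,(f(s)-f(s'))^2 .$$
With $f,g$ ranging over the non-constant functions in $L^2(\mu)$, define
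$$\kappa_\lambda=\sup_{f,g}\frac{|\mathcal E(f,g)-\mathcal E(g,f)|}{2\|f\|_{\mathcal E}\|g\|_{\mathcal E}},\qquad \nu_\lambda=\inf_f\frac{\|f\|_{\mathcal E}^2}{p(f)^2}.$$
The chain satisfies the **sector condition** if $\kappa_0<\infty$. The constant $\nu_\lambda$ is the mixing factor of [1].

**Lemma 3.1.** *Let $f,g\in L^2(\mu)$.*

*(a) Both $\|Bg\|_\mu$ and $\|B^*g\|_\mu$ are at most $\sqrt2\|g\|_{\mathcal E}$. Hence $|\mathcal E(f,g)|$ and $|\mathcal E(g,f)|$ are at most $\sqrt2\,p(f)\|g\|_{\mathcal E}$, and $\|f\|_{\mathcal E}\le\sqrt2\,p(f)$.*

*(b) For all $s,s'$ there is a constant $C_{s,s'}$ such that $|f(s)-f(s')|\le C_{s,s'}\|f\|_{\mathcal E}$.*

*(c) Neither $\kappa_\lambda<\infty$ nor $\nu_\lambda>0$ depends on $\lambda$. The second condition implies the first.*

### 3.1 Convergence of Value Differences

Let $\mathfrak F$ be the Banach space of families $\psi$ with $\sum_j\|\psi_j\|_\infty^2<\infty$. A property holds for *generic* $\psi$ if it holds on a dense $G_\delta$ subset of $\mathfrak F$.

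**Theorem 3.1.**

*(a) If the sector condition holds, then $\|V_k-V^*\|_{\mathcal E}\to0$ a.s. for every complete family. In particular, $V_k(s)-V_k(s')\to V^*(s)-V^*(s')$ a.s. for all $s,s'$.*

*(b) If the sector condition fails, then a generic $\psi\in\mathfrak F$ is complete and satisfies*
$$\limsup_{k\to\infty}|V_k(s)-V_k(s')|=\infty\quad\text{a.s., for all } s\ne s'.$$
*The generic set depends only on $P$, $V^*$ and $\lambda$.*

*(c) In either case, $\|\bar V_k-V^*\|_{\mathcal E}\to0$ a.s. for every complete family.*

*Remark.* The divergence in (b) concerns differences, so it is unrelated to the free additive constant in $V^*$. No choice of $\alpha$, $K$, $c_\alpha$ or initial point prevents it.

### 3.2 Convergence in the Stationary Norm

**Theorem 3.2.**

*(a) If $\nu_\lambda>0$, then $p(V_k-V^*)\to0$ a.s. for every complete family.*

*(b) If $\nu_\lambda=0$, then a generic $\psi\in\mathfrak F$ is complete and satisfies $\limsup_k p(V_k-V^*)=\infty$ a.s.*

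*Remark.* The two criteria differ. A reversible chain has $\kappa_0=0$ but need not have a spectral gap.

### 3.3 Finite-Time Bounds for the Mean Flow

Let $M=\Psi^*B\Psi$ and $L=\Psi\Psi^*B$. The mean flow $u_t$ and its error $w_t$ are given by
$$\dot u_t=\Psi^*Bw_t,\qquad u_0=0,\qquad w_t=V^*-\Psi u_t=e^{-tL}V^* .$$
Although $u_t$ may be unbounded, the algorithm follows it over the whole time axis.

**Proposition 3.1.** *Almost surely, $\sup_k\|\theta_k-u_{t_k}\|_2<\infty$ and $\|\Psi(\theta_k-u_{t_k})\|_{\mathcal E}\to0$.*

**Theorem 3.3.** *There is an absolute constant $C$ such that the following hold.*

*(a) For every family and every $t>0$,*
$$\|w_t\|_{\mathcal E}\le C\log\big(2+\min\{\kappa_\lambda,\ d,\ t\|\Psi\|^2\}\big)\,p(V^*).$$

*(b) If the sector condition fails, then for every $d\ge2$ there are at most $d$ finitely supported features and a time $t\ge 0$ for which*
$$\|w_t\|_{\mathcal E}\ge C^{-1}\log(d)\,\|V^*\|_{\mathcal E}.$$

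*(c) For every family and every $t>0$,*
$$\Big(\frac1t\int_0^t\|w_\tau\|_{\mathcal E}^2\,d\tau\Big)^{1/2}\le\inf_{\theta\in\ell^2}\Big\{\sqrt2\,p(V^*-\Psi\theta)+\frac{\|\theta\|_2}{\sqrt{2t}}\Big\}.$$

*Remark.* None of these bounds involves $\Delta$ or $\nu_\lambda$. Parts (a) and (b) are the analogue of the logarithmic growth of Lebesgue constants. As for Fourier series, the divergence is slow: part (a) and Proposition 3.1 give $\|V_k-V^*\|_{\mathcal E}=O(\log t_k)$ a.s.

## 4 Application to Queues and Inventories

Let $\mathcal S=\{0,1,2,\dots\}$. From $s\ge1$ the chain moves to $s-1+\xi$, where $\xi$ is a nonnegative integer random variable with $\mathbb E\xi<1$. From $0$ it moves to a random state $\xi^0$. Assume that the chain is irreducible and positive recurrent, and let $\bar\mu(s)=\sum_{j\ge s}\mu(j)$.

**Proposition 4.1.** *The following are equivalent: (i) the sector condition; (ii) $\nu_0>0$; (iii) $\sup_{s\ge1}\bar\mu(s)/\mu(s)<\infty$.*

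**The M/M/1 queue.** Here $\mu$ is geometric, so (iii) holds. TD(λ) converges in both senses for every complete family.

**Batch arrivals.** Let $\xi^0$ have the law of $\xi$, and let the reward be $-s$. Suppose that $\xi$ has all moments but no exponential moment, as for a discretized log-normal law. Then $\mu$ and the return times have all moments [23], and $V^*$ is a quadratic polynomial, so Assumptions 3.1 and 3.2 hold. Condition (iii) would force $\bar\mu$ to decay geometrically, whereas $\bar\mu(s)\ge\mathbb P(\xi\ge s)$. Hence Theorem 3.1(b) applies.

**An inventory with random lot sizes.** Let $\xi=0$ and $\mathbb P(\xi^0=n^2)\propto2^{-n^2}$ for $n\ge1$. Let the reward be $-\mathbf 1\{s=0\}$, so that $V^*(s)=-\bar rs$. The return time to $0$ is $1+\xi^0$, so the chain is aperiodic and geometrically ergodic. However, $\mu(s)=\mu(0)\mathbb P(\xi^0\ge s)$ is constant on each interval $((n-1)^2,n^2]$, so (iii) fails. TD(λ) therefore diverges for generic bounded features, despite bounded rewards and geometric mixing.

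## 5 Conclusion

The sector condition characterizes the chains on which average-reward TD(λ) is consistent for all complete features. A spectral gap characterizes the same property in the stationary norm. Step-size-weighted averaging recovers the value differences without either condition.

Our almost sure results cover step sizes of order $1/k$, and our quantitative bounds concern the mean flow. The divergent families come from a category argument that uses widely separated feature scales. We do not know whether a standard kernel can diverge on the chains of Section 4.

## A Proof of the Main Theorems

The lower bounds rest on two lemmas, proved in Appendix B. The first gives a system of undamped oscillators with a large overshoot.

**Lemma A.1.** *For every integer $m\ge1$ there are $n\le4m^2+2$, a vector $c\in\mathbb R^n$, a time $t>0$, and an $n\times n$ block-diagonal matrix $J$ with blocks $\begin{pmatrix}0&\omega_j\\-\omega_j&0\end{pmatrix}$, $\omega_j\ge0$, such that the solution of*
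$$\dot x=-Jx+cy,\qquad y=1-c^Tx,\qquad x(0)=0$$
*satisfies $|y(t)|\ge\frac3{32}\log m-\frac12$.*

The second lemma reproduces this system by adding features to a given family. Let $\Psi_0$ be a finite, possibly empty, family of bounded features that is linearly independent modulo constants. Then $M_0=\Psi_0^*B\Psi_0$ has a positive definite symmetric part. Put
$$G=I-\Psi_0M_0^{-1}\Psi_0^*B,$$
so that $G\Psi_0=0$ and $\Psi_0^*BG=0$. For a finite family $\Phi$ of bounded features, define the *reduced flow* by
$$\dot v_t=\Phi^*Bw^\Phi_t,\qquad v_0=0,\qquad w_t^\Phi=G(V^*-\Phi v_t).$$

**Lemma A.2.**

*(a) For each $t>0$, the mean-flow error of the family $(\Psi_0,\varepsilon\Phi)$ at time $t/\varepsilon^2$ converges in $L^2(\mu)$ to $w_t^\Phi$ as $\varepsilon\downarrow0$.*

*Now let $h$ be finitely supported with $\|Gh\|_{\mathcal E}=1$, and put $\rho=\mathcal E(h,GV^*)$.*

*(b) Suppose $\kappa_\lambda=\infty$, and take $n,t,y$ from Lemma A.1. There are families $\Phi_i$ of $n$ finitely supported functions such that*
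$$\big\|w_t^{\Phi_i}-GV^*+\rho\,(1-y(t))\,Gh\big\|_{\mathcal E}\to0 .$$

*(c) Suppose $\nu_\lambda=0$ and $\rho\ne0$. There are families $\Phi_i$, each consisting of one finitely supported function, such that $p(w_1^{\Phi_i})\to\infty$.*

### A.1 Proof of Theorem 3.3

In parts (c) and (a), we allow an arbitrary $V\in L^2(\mu)$ in place of $V^*$.

**Part (c).** By Lemma 3.1(a),
$$\tfrac12\tfrac d{dt}\|u_t\|_2^2=\mathcal E(V,w_t)-\|w_t\|_{\mathcal E}^2\le p(V)^2-\tfrac12\|w_t\|_{\mathcal E}^2 .$$
Therefore
$$\|u_t\|_2^2+\int_0^t\|w_\tau\|_{\mathcal E}^2\,d\tau\le2t\,p(V)^2. \tag{1}$$
Next, $e^{-tL}\Psi\theta=\Psi e^{-tM}\theta$ and $\frac d{dt}\|e^{-tM}\theta\|_2^2=-2\|\Psi e^{-tM}\theta\|_{\mathcal E}^2$. Thus $e^{-tM}$ is a contraction, and
$$\int_0^\infty\|\Psi e^{-tM}\theta\|_{\mathcal E}^2\,dt\le\tfrac12\|\theta\|_2^2,\qquad \|\Psi e^{-tM}\theta\|_{\mathcal E}\to0. \tag{2}$$
The limit holds because this function of $t$ is Lipschitz and square integrable. Write $V^*=(V^*-\Psi\theta)+\Psi\theta$, and apply (1) to the first term and (2) to the second. This proves (c).

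**Part (a).** Since $L$ annihilates constants, we may assume that $V$ has mean zero and $\|V\|_\mu=1$. Complexify all spaces, with inner products conjugate-linear in the first argument. For $W=f+ig$,
$$\operatorname{Re}\mathcal E(W,W)=\|f\|_{\mathcal E}^2+\|g\|_{\mathcal E}^2=:\|W\|_{\mathcal E}^2,\qquad |\operatorname{Im}\mathcal E(W,W)|\le\kappa_\lambda\|W\|_{\mathcal E}^2 . \tag{3}$$
The operators $L$ and $M$ have the same nonzero spectrum, which lies in the closure of the numerical range of $M$. By (3), it lies in $\{\operatorname{Re}\zeta\ge0\}$. If $\kappa_\lambda<\infty$, it also lies in $\{|\operatorname{Im}\zeta|\le\kappa_\lambda\operatorname{Re}\zeta\}$.

For $\zeta\ne0$ outside the spectrum of $-L$, put $W=W(\zeta)=\zeta(\zeta+L)^{-1}V$. Then $V-W=\zeta^{-1}\Psi\Psi^*BW$. Pairing with $BW$ gives
$$\mathcal E(W,W)+\bar\zeta^{-1}\|\Psi^*BW\|_2^2=\mathcal E(V,W),\qquad |\mathcal E(V,W)|\le\sqrt2\,\|W\|_{\mathcal E}. \tag{4}$$
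Taking real parts yields
$$\|W(\zeta)\|_{\mathcal E}\le\sqrt2\qquad\text{for }\operatorname{Re}\zeta>0. \tag{5}$$
For any contour $\Gamma$ surrounding the spectrum of $-L$,
$$w_t=\frac1{2\pi i}\int_\Gamma e^{\zeta t}\,W(\zeta)\,\frac{d\zeta}\zeta .$$

*The bound in $t\|\Psi\|^2$.* Let $\Gamma$ be the boundary of $\{|\zeta|\le4\|\Psi\|^2+2/t,\ \operatorname{Re}\zeta\le1/t\}$. On the vertical segment, use (5). On the arc, $\|L/\zeta\|\le1/2$, so $\|W\|_\mu\le2$ and $\|W\|_{\mathcal E}\le2\sqrt2$. The bound follows because $|e^{\zeta t}|\le e$ on $\Gamma$ and $\int_\Gamma|d\zeta|/|\zeta|\le C\log(2+t\|\Psi\|^2)$.

*The bound in $\kappa_\lambda$.* Let $\varphi=1/(2+2\kappa_\lambda)$, so that $\cos\varphi-\kappa_\lambda\sin\varphi\ge1/2$. The sector $\Sigma=\{\zeta\neq0:|\arg\zeta|\le\pi/2+\varphi\}$ avoids the spectrum of $-L$. For $\zeta\in\Sigma$, multiply (4) by $e^{-i\varphi}$ if $\operatorname{Im}\zeta\ge0$, and by $e^{i\varphi}$ otherwise. The second term on the left then has nonnegative real part, and the first has real part at least $\|W\|_{\mathcal E}^2/2$. Hence $\|W\|_{\mathcal E}\le2\sqrt2$ on $\Sigma$.

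Let $\Gamma$ consist of the arc $\{|\zeta|=1/t\}\cap\Sigma$ and the two boundary rays of $\Sigma$ beyond it. Then
$$\|w_t\|_{\mathcal E}\le C\Big(1+\int_1^\infty e^{-x\sin\varphi}\,\frac{dx}x\Big)\le C'\log(2+\kappa_\lambda).$$

*The bound in $d$.* Let $1\le d<\infty$, and let $\ell$ be any real linear functional with $|\ell(f)|\le\|f\|_{\mathcal E}$ for all $f$. The function
$$F(\zeta)=\ell(W(\zeta))=\ell\big(V-\Psi(\zeta+M)^{-1}\Psi^*BV\big)$$
is real rational of degree at most $d$. By (5), it is bounded by $\sqrt2$ in the right half-plane, so its poles have negative real parts. Thus $F-F(\infty)$ is the Laplace transform of an exponentially decaying real function $\chi$. The Laplace transform of $\ell(w_t)$ is $F(\zeta)/\zeta$, so Dirichlet's integral gives
$$\ell(w_t)=F(\infty)+\int_0^t\chi=\frac2\pi\int_0^\infty\operatorname{Re}F(i\omega)\,\frac{\sin\omega t}\omega\,d\omega .$$
The integral over $(0,d/t)$ is at most $\sqrt2(1+\log d)$ in modulus. Unless it is constant, $\operatorname{Re}F(i\omega)$ takes each value at most $2d$ times, so its total variation is at most $4\sqrt2\,d$. Since $|\int_x^\infty v^{-1}\sin v\,dv|\le2/x$, integration by parts bounds the integral over $(d/t,\infty)$ by $(\sqrt2+4\sqrt2\,d)\cdot2/d$. Taking the supremum over $\ell$ proves (a).

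**Part (b).** Apply Lemma A.2(b) with $\Psi_0$ empty, so that $G=I$ and the reduced flow is the mean flow. As $h\to V^*/\|V^*\|_{\mathcal E}$ in $L^2(\mu)$, the limit $V^*-\rho(1-y(t))h$ tends to $y(t)V^*$. Taking $m=\lfloor\sqrt{d-2}/2\rfloor$ proves the claim for $d$ above an absolute constant. For smaller $d$, take $t=0$. ∎

### A.2 Proof of Theorems 3.1 and 3.2

We use the decomposition
$$V_k-V^*=-w_{t_k}+\Psi(\theta_k-u_{t_k}). \tag{6}$$
Since $\dot u_t=e^{-tM}\dot u_0$, the map $t\mapsto w_t$ is Lipschitz in $L^2(\mu)$.

**Convergence.** Under the sector condition, Theorem 3.3(a) applied to $V^*-\Psi\theta$, together with (2), gives
$$\limsup_{t\to\infty}\|w_t\|_{\mathcal E}\le C\log(2+\kappa_\lambda)\,p(V^*-\Psi\theta)\qquad\text{for every }\theta .$$
By completeness, the right side can be made arbitrarily small. Now (6) and Proposition 3.1 prove Theorem 3.1(a). Theorem 3.2(a) follows from Lemma 3.1(c) and $p(\cdot)\le\nu_\lambda^{-1/2}\|\cdot\|_{\mathcal E}$.

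For Theorem 3.1(c), the Lipschitz property gives
$$\sum_{j<k}\alpha_j\|w_{t_j}\|_{\mathcal E}\le\int_0^{t_k}\|w_t\|_{\mathcal E}\,dt+C\sum_j\alpha_j^2 .$$
This is $o(t_k)$ by Theorem 3.3(c) and completeness. Again (6) and Proposition 3.1 finish the proof.

**Divergence.** Finite families are dense in $\mathfrak F$, and $\|\Psi\|\le\|\psi\|_{\mathfrak F}$. For each state $s$ and integer $N\ge1$, consider the set of $\psi$ for which the range of $\Psi$ is at $L^2(\mu)$-distance less than $1/N$ from $\mathbf 1_{\{s\}}$. This set is open. It is dense because one can append $\varepsilon\mathbf 1_{\{s\}}$ to a finite family. By Baire's theorem, a generic family is complete.

Fix $s\neq s'$ and let $\ell(f)=f(s)-f(s')$. Define
$$U_N=\{\psi:\sup_t|\ell(w_t)|>N\},\qquad U_N'=\{\psi:\sup_tp(w_t)>N\}.$$
Both sets are open, because $w_t$ depends continuously on $\psi$ for fixed $t$. We claim that $U_N$ is dense if $\kappa_\lambda=\infty$, and that $U_N'$ is dense if $\nu_\lambda=0$.

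A function $h_\ell\in L^2(\mu)$ with $\ell=\mathcal E(h_\ell,\cdot)$ is unique up to a constant. Fix one if it exists, and set $h_\ell=0$ otherwise. Since $\mathcal S$ is infinite, the finite families $\Psi_0$ that are linearly independent modulo $\operatorname{span}\{1,V^*,h_\ell\}$ are dense in $\mathfrak F$. Fix such a family. The following two continuous functionals on $L^2(\mu)$ are nonzero.

- The functional $\mathcal E(\cdot,GV^*)$. Otherwise $GV^*$ would be constant. Then $V^*-GV^*$ would lie both in the range of $\Psi_0$ and in $\operatorname{span}\{1,V^*\}$, so it would vanish and $V^*$ would be constant.
- The functional $\ell\circ G$. Otherwise $\ell=\ell\circ\Psi_0M_0^{-1}\Psi_0^*B=\mathcal E(g,\cdot)$ for some $g$ in the range of $\Psi_0$. Then $g\in\operatorname{span}\{1,h_\ell\}$, so $g=0$ and $\ell=0$.

Hence there is a finitely supported $h$ with $\rho=\mathcal E(h,GV^*)\ne0$ and $\ell(Gh)\ne0$. Normalize it so that $\|Gh\|_{\mathcal E}=1$.

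If $\kappa_\lambda=\infty$, Lemmas A.2(b) and 3.1(b) give
$$\ell(w_t^{\Phi_i})\to\ell(GV^*)-\rho\,(1-y(t))\,\ell(Gh).$$
By Lemma A.1, this limit exceeds $N$ in modulus when $m$ is large. Fix such an $m$, and then a large $i$. By Lemma A.2(a), $(\Psi_0,\varepsilon\Phi_i)\in U_N$ for all small $\varepsilon$. These families converge to $\Psi_0$, so $U_N$ is dense. If $\nu_\lambda=0$, the same argument with Lemma A.2(c) shows that $U_N'$ is dense.

Intersect over all $N$ and all pairs $s\ne s'$. In the two respective cases, a generic $\psi$ has $\sup_t|w_t(s)-w_t(s')|=\infty$ for all pairs, or $\sup_tp(w_t)=\infty$. Since $w_t$ is Lipschitz, $t_k\to\infty$, and $t_{k+1}-t_k$ is bounded, the same holds along the times $t_k$. By Proposition 3.1, the last term of (6) is a.s. bounded in $L^2(\mu)$, and hence at each state. This proves Theorems 3.1(b) and 3.2(b). ∎

## B Proof of the Main Lemmas

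### B.1 Proof of Lemma 3.1

(a) Since $P^{(\lambda)}$ is a contraction on $L^2(\mu)$,
$$\|Bg\|_\mu^2=\|g\|_\mu^2-2\langle g,P^{(\lambda)}g\rangle_\mu+\|P^{(\lambda)}g\|_\mu^2\le2\|g\|_{\mathcal E}^2 .$$
The same argument applies to $B^*$. The other claims follow from $B1=B^*1=0$ and the Cauchy–Schwarz inequality.

(b) Sum the increments of $f$ along a path from $s$ to $s'$, and use $P^{(\lambda)}\ge(1-\lambda)P$ entrywise.

(c) Let $\mathcal E_0$ be the form for $\lambda=0$. For $f=(I-\lambda P)x$ and $g=(I-\lambda P)y$,
$$\mathcal E(f,g)=(1-\lambda)\,\mathcal E_0(x,y)+\lambda\,\langle(I-P)x,(I-P)y\rangle_\mu .$$
The last term is symmetric in $x,y$, so the antisymmetric parts of the two forms differ by the factor $1-\lambda$. By (a),
$$(1-\lambda)\mathcal E_0(x,x)\le\|f\|_{\mathcal E}^2\le(1+\lambda)\mathcal E_0(x,x).$$
Also $(1-\lambda)p(x)\le p(f)\le(1+\lambda)p(x)$. As $I-\lambda P$ is invertible, neither condition depends on $\lambda$. Finally, (a) gives $\kappa_\lambda\le\sqrt{2/\nu_\lambda}$. ∎

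### B.2 Proof of Lemma A.1

For a function $f$ on the right half-plane, let $\sigma_f$ denote the function with Laplace transform $f(\zeta)/\zeta$. Put $N=4m^2$ and
$$f(\zeta)=\frac14\sum_{j=1}^m\frac{e^{-(N-4mj)\zeta}-e^{-(N+4mj)\zeta}}j,\qquad\text{so that}\qquad \sigma_f(t)=\frac14\sum_{j=1}^m\frac{\mathbf 1\{|t-N|<4mj\}}j .$$
The classical inequality $|\sum_{j\le m}j^{-1}\sin jx|\le\int_0^\pi v^{-1}\sin v\,dv<2$ gives $|f|\le1$ on the imaginary axis. Since $f$ is bounded and analytic in the right half-plane, $|f|\le1$ there too.

Let $T$ have the Gamma distribution with shape $N$ and rate $1$. Its mean and variance equal $N$, so Chebyshev's inequality gives $\mathbb P(|T-N|<4m)\ge3/4$. Hence $\mathbb E\,\sigma_f(T)\ge\frac3{16}\log m$. Moreover,
$$\mathbb E\,\sigma_f(T)=\frac{(-1)^{N-1}}{(N-1)!}\,\frac{d^{N-1}}{d\zeta^{N-1}}\frac{f(\zeta)}\zeta\Big|_{\zeta=1}$$
depends only on the first $N$ Taylor coefficients of $f$ at $1$.

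Schur's algorithm [18] provides a real rational function $g$ of degree at most $N$ with these same coefficients, analytic in the closed right half-plane and with $|g|=1$ on the imaginary axis. We recall the induction. For $N=0$, take $g=1$. If $|f(1)|=1$, then $f$ is constant and $g=f$ works. Otherwise write
$$f=\frac{f(1)+bf_1}{1+f(1)\,bf_1},\qquad b(\zeta)=\frac{\zeta-1}{\zeta+1}.$$
By the Schwarz lemma, $f_1$ is again analytic, bounded by $1$, and real on the real axis. Replace it by its approximant of order $N-1$.

Since $\mathbb E\,\sigma_g(T)=\mathbb E\,\sigma_f(T)$, we have $|\sigma_g(t)|\ge\frac3{16}\log m$ for some $t>0$. Changing the sign of $g$ if necessary, assume $g(\infty)=1$.

The function $Z=(1-g)/(1+g)$ is real rational of degree at most $N$ and vanishes at infinity. It has nonnegative real part in the right half-plane and is purely imaginary on the imaginary axis. Foster's theorem [19] states that every such function has the form
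$$Z(\zeta)=\sum_j\frac{b_j\,\zeta}{\zeta^2+\omega_j^2},\qquad b_j>0,$$
with distinct $\omega_j\ge0$. There are at most $N/2+1$ terms.

Build $J$ from these $\omega_j$ and let $c=(\sqrt{b_1},0,\sqrt{b_2},0,\dots)^T$. Then $c^T(\zeta+J)^{-1}c=Z(\zeta)$, so the Laplace transform of $y$ is
$$\frac1{\zeta\,(1+Z(\zeta))}=\frac{1+g(\zeta)}{2\zeta}.$$
Thus $y=(1+\sigma_g)/2$, and the claim follows. ∎

### B.3 Proof of Lemma A.2

(a) This is a standard singular perturbation argument. Write the weights as $(u^0,v/\varepsilon)$, so that $w=V^*-\Psi_0u^0-\Phi v$, and speed up time by $\varepsilon^{-2}$. With $q=\Psi_0^*Bw$, we have
$$w=G(V^*-\Phi v)+\Psi_0M_0^{-1}q,\qquad \dot v=\Phi^*Bw,\qquad \dot q=-\varepsilon^{-2}M_0q-\Psi_0^*B\Phi\,\dot v .$$
Here $\|\dot v\|\le C(1+\|v\|+\|q\|)$, and $q^TM_0q\ge\Delta\|q\|^2$ for some $\Delta>0$. Gronwall's inequality bounds $\|v\|^2+\|q\|^2$ on $[0,t]$, uniformly in $\varepsilon$. The last equation then gives
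$$\|q_\tau\|\le C\big(e^{-\Delta\tau/\varepsilon^2}+\varepsilon^2\big),\qquad 0\le\tau\le t.$$
So $v$ solves the reduced equation up to a forcing term that tends to zero in $L^1[0,t]$. Also $q_t\to0$, and the claim follows.

For (b) and (c), we record a consequence of Lemma 3.1(a). Let $o,o'$ be sequences of functions with $\|o\|_{\mathcal E},\|o'\|_{\mathcal E}\to0$. Then $Bo\to0$ in $L^2(\mu)$, so
$$\|Go-o\|_\mu\to0,\qquad \|Go\|_{\mathcal E}\to0,\qquad \mathcal E(o',Go)-\mathcal E(o',o)\to0. \tag{7}$$
Moreover, $\mathcal E(o,f)\to0$ and $\mathcal E(f,Go)\to0$ for each fixed $f\in L^2(\mu)$. We also have $\mathcal E(h,Gh)=\|Gh\|_{\mathcal E}^2=1$, because $\Psi_0^*BG=0$.

(b) Since $\kappa_\lambda=\infty$ and finitely supported functions are dense in $L^2(\mu)$, for each $\eta>0$ there are finitely supported $f,g$ with
$$\|f\|_{\mathcal E}\le\eta,\qquad\|g\|_{\mathcal E}\le\eta,\qquad \mathcal E(f,g)-\mathcal E(g,f)=2 .$$
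By Cauchy–Schwarz for the symmetric part of $\mathcal E$, both $|\mathcal E(f,g)-1|$ and $|\mathcal E(g,f)+1|$ are at most $\eta^2$.

Given $i$, choose $n/2$ such pairs in succession. Each time, take $\eta\le1/i$ so small that $\eta\|f'\|_\mu\le1/i$ for every previously chosen function $f'$. By Lemma 3.1(a), all values of $\mathcal E$ between different pairs are at most $\sqrt2/i$ in modulus. Multiply the $j$-th pair by $\sqrt{\omega_j}$, and list the resulting functions as $o_1,\dots,o_n$. As $i\to\infty$,
$$\|o_j\|_{\mathcal E}\to0,\qquad \mathcal E(o_j,o_l)\to J_{jl}.$$

Let $\Phi_i$ consist of the features $c_jh+o_j$. By (7) and the observations after it,
$$\Phi_i^*BG\Phi_i\to cc^T+J,\qquad \Phi_i^*BGV^*\to\rho c .$$
Continuous dependence of linear differential equations on their coefficients gives $v_t\to\rho\,x(t)$, with $x$ as in Lemma A.1. Finally,
$$w_t^{\Phi_i}=GV^*-(c^Tv_t)\,Gh-\sum_j(v_t)_j\,Go_j .$$
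Since $c^Tx(t)=1-y(t)$ and $\|Go_j\|_{\mathcal E}\to0$, this proves (b).

(c) Since $\nu_\lambda=0$, there is a sequence of finitely supported functions $o$ with $\|o\|_{\mathcal E}\to0$ and $p(o)\to\infty$. Use the single feature $h+o$. As in (b), the reduced equation converges to $\dot v=\rho-v$, so $v_1\to\rho(1-e^{-1})\ne0$. By (7), $w_1^{\Phi_i}+v_1o$ stays bounded in $L^2(\mu)$. Hence $p(w_1^{\Phi_i})\to\infty$. ∎

### B.4 Proof of Proposition 3.1

Since $\mu(s)>0$ for every $s$, it suffices to treat the stationary chain, which we extend to negative times. With $x_k=(\bar r_k,\theta_k)$, the algorithm reads $x_{k+1}=x_k+\alpha_kT_k(1,x_k)$, where $T_k$ is the Hilbert–Schmidt operator
$$T_k(b,r,\theta)=\Big(c_\alpha(bR_k-r),\ \ z_k\big[bR_k-r+\langle\psi(S_{k+1})-\psi(S_k),\theta\rangle\big]\Big).$$
Replacing $z_k$ by $\sum_{m\ge0}\lambda^m\psi(S_{k-m})$ gives a stationary sequence $\tilde T_k$ with $\mathbb E\|T_k-\tilde T_k\|=O(\lambda^k)$. By the Poisson equation, its mean $\bar T$ satisfies
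$$\bar T(1,r,\theta)=\Big(c_\alpha(\bar r-r),\ \ \Psi^*B(V^*-\Psi\theta)+\frac{\bar r-r}{1-\lambda}\,\Psi^*1\Big).$$
Furthermore,
$$\|T_k\|\le N_k:=\Big(c_\alpha+\sum_{m\ge0}\lambda^m\|\psi(S_{k-m})\|_2\Big)\big(1+|R_k|+\|\psi(S_k)\|_2+\|\psi(S_{k+1})\|_2\big).$$

**Step 1: a law of large numbers with a rate.** Let $X_k$ be $\tilde T_k$ or $N_k$. Then $X_k=\sum_m\lambda^mX_k^{(m)}$, where $X_k^{(m)}$ is a Hilbert-space-valued function of $(S_{k-m},S_k,A_k,S_{k+1})$. By Hölder's inequality, $X_k^{(m)}$ is bounded in $L^{4/3}$ uniformly in $m$. With $\gamma=a/8$, we claim that
$$\mathbb E\Big\|\sum_{k<n}(X_k-\mathbb EX_0)\Big\|\le Cn^{1-\gamma}. \tag{8}$$
Split $X_k^{(m)}$ according to whether its norm exceeds $n^{3\gamma}$. The large part has mean norm at most $Cn^{-\gamma}$. By the Markov property, the small part has covariance at most $Cn^{6\gamma}\beta_{j-m-1}$ in modulus at each lag $j>m+1$. Its centered sum therefore has second moment at most
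$$Cn^{1+6\gamma}(m+2+n^{1-a})\le C'(m+2)\,n^{2-2\gamma}.$$
Taking square roots and summing over $m$ with weights $\lambda^m$ proves (8).

**Step 2: blocks.** Fix an integer $q\ge4/\gamma$. Let $k_i=i^q$, $I_i=[k_i,k_{i+1})$ and $h_i=\sum_{k\in I_i}\alpha_k$, which is of order $1/i$. Summation by parts, stationarity and (8) give
$$\mathbb E\Big\|\sum_{k\in I_i}\alpha_k(X_k-\mathbb EX_0)\Big\|\le C\alpha_{k_i}k_{i+1}^{1-\gamma}=O(i^{-4}).$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely
$$\sum_{k\in I_i}\alpha_kT_k=h_i\bar T+O(i^{-2}),\qquad \sum_{k\in I_i}\alpha_k\|T_k\|=O(i^{-1}).$$
Fix such a sample path. Constants may now depend on it. The discrete Gronwall inequality gives $\|x_k-x_{k_i}\|=O(i^{-1})(1+\|x_{k_i}\|)$ for $k\in I_i$. Hence
$$x_{k_{i+1}}=x_{k_i}+h_i\bar T(1,x_{k_i})+O(i^{-2})(1+\|x_{k_i}\|). \tag{9}$$

**Step 3: comparison with the flow.** The recursion for $\bar r_k$ does not involve $\theta_k$, so the argument for (9) applies to it alone. For $D_i=|\bar r_{k_i}-\bar r|$ and large $i$, this gives
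$$D_{i+1}\le(1-c_\alpha h_i/2)\,D_i+O(i^{-2}).$$
Thus $D_i$ is bounded and $\sum_ih_iD_i<\infty$.

Let $\varepsilon_i=\theta_{k_i}-u_{t_{k_i}}$. By (1), $\|u_{t_{k_i}}\|_2=O(\sqrt{\log i})$. Subtracting the first-order expansion of the flow from (9) gives, for $i\ge2$,
$$\varepsilon_{i+1}=e^{-h_iM}\varepsilon_i+\rho_i,\qquad \|\rho_i\|_2\le C\Big(h_iD_i+i^{-2}\big(\sqrt{\log i}+\|\varepsilon_i\|_2\big)\Big).$$
Since $e^{-h_iM}$ is a contraction, $\varepsilon_i$ is bounded and $\sum_i\|\rho_i\|_2<\infty$. Unrolling the recursion from any index $n$ and using (2), we obtain
$$\limsup_{i\to\infty}\|\Psi\varepsilon_i\|_{\mathcal E}\le\sqrt2\,\|\Psi\|\sum_{j\ge n}\|\rho_j\|_2 .$$
The right side tends to zero as $n\to\infty$. Within $I_i$, both $\theta_k$ and $u_{t_k}$ move by $O(\sqrt{\log i}/i)$, so both conclusions extend to all $k$. ∎

## C Proof of Technical Results in Section 4

**Proof of Proposition 4.1.** Take $\lambda=0$ and let $p_0=\mathbb P(\xi=0)>0$. Lemma 3.1(c) shows that (ii) implies (i).

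*(ii) implies (iii).* For $s\ge1$, let $f=\mathbf 1_{[s,\infty)}$. The only downward transition across this cut is from $s$ to $s-1$, and the stationary flows in the two directions are equal. Hence $\|f\|_{\mathcal E}^2=p_0\mu(s)$, while $p(f)^2\ge\mu(0)\bar\mu(s)$.

*(iii) implies (ii).* Let $D$ be the supremum in (iii), and let $f$ be eventually constant with $f(0)=0$. Summation by parts gives
$$\|f\|_\mu^2=\sum_{s\ge1}\bar\mu(s)\big(f(s)^2-f(s-1)^2\big)\le2D\sum_{s\ge1}\mu(s)\,|f(s)|\,|f(s)-f(s-1)|\le2D\sqrt{2/p_0}\;\|f\|_\mu\|f\|_{\mathcal E}.$$
Such functions are dense modulo constants, so $\nu_0>0$.

*(i) implies (ii).* Suppose that $\nu_0=0$. Then there are $f_n$ with $f_n(0)=0$, $\|f_n\|_\mu=1$ and $\|f_n\|_{\mathcal E}\to0$. For real $\omega$, put $F_n(s)=e^{i\omega s}f_n(s)$. Then
$$\mathcal E(F_n,F_n)=1-\mathbb E_\mu\big[f_n(S_0)f_n(S_1)\,e^{i\omega(S_1-S_0)}\big].$$
Replacing $f_n(S_1)$ by $f_n(S_0)$ changes this by at most $\sqrt2\|f_n\|_{\mathcal E}$. Since $f_n(0)=0$, it follows that
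$$\lim_{n\to\infty}\mathcal E(F_n,F_n)=1-\mathbb E\,e^{i\omega(\xi-1)} .$$
As $\omega\to0$, the right side equals $i\omega(1-\mathbb E\xi)+o(\omega)$. This contradicts (3) for every finite $\kappa_0$. ∎
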